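# Learning multi-head cover automata from membership queries under product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cover automaton only has to be correct on words of length at most a given bound $l$. Deterministic finite cover automata can be learned from membership and language queries. This paper considers nondeterministic cover automata with stacks and $k$ two-way input heads. Every accepted word of length at most $l$ must have a computation that crosses each cell boundary at most $c$ times and switches between stacks fewer than $c$ times. We show that, under any product distribution on words of a given length, such languages can be learned approximately from one round of membership queries. The running time is quasi-polynomial whenever $k$ and $c$ are polylogarithmic. The hypothesis is a program, not an automaton. The result applies to one-way multi-head pushdown automata, to intersections of context-free languages and to context-bounded multi-stack machines. Under a standard cryptographic assumption, the exponent of the running time must grow polynomially with $c$.

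*Keywords:* Learning from queries; Cover automata; Multi-head automata; Pushdown automata

## 1. Introduction

A model of a black-box system can only be inferred efficiently if the system has a small model of the kind the learner is looking for. Angluin's $L^*$ algorithm [1] looks for a deterministic finite automaton (DFA). When inputs have length at most $l$, one may instead use a *deterministic finite cover automaton* (DFCA) [2], whose behavior on longer words is arbitrary. Ipate's $L^l$ algorithm [3] learns a minimal DFCA from membership queries and language queries, the latter being equivalence queries restricted to words of length at most $l$.

The saving is limited, since adding a length counter turns a DFCA with $n$ states into a DFA with at most $n(l+1)+1$ states. A program that uses recursion, makes nondeterministic choices or compares distant parts of its input may need exponentially many states in either model. It is therefore natural to ask how much computing power a system can have before its bounded behavior ceases to be learnable.

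Several obstacles are known, all under cryptographic assumptions. Membership queries do not allow nondeterministic automata or context-free grammars to be predicted in polynomial time under arbitrary distributions [4]. Boolean formulas remain hard under the uniform distribution [5], and a two-way automaton can evaluate a formula by rereading its input. Without queries, even DFAs are hard under the uniform distribution [6]. Cover grammars have been learned, but from a teacher who also answers questions about the shapes of derivation trees [7].

We present an algorithm, $L^{l,k}$, for nondeterministic cover automata with stacks and $k$ two-way heads. A parameter $c$ limits how often the heads cross any cell boundary and how often the machine switches between stacks. Let $n$ bound the numbers of states and stacks, and let $A$ be the alphabet. Under any product distribution on the words of each length, the algorithm achieves error at most $\varepsilon$, with probability at least $1-\delta$, in time

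$$\bigl(nl|A|/(\varepsilon\delta)\bigr)^{O(c^5k^9\log^3 l)}.$$

It asks no language queries, and it chooses all its membership queries before seeing any answer. We are not aware of an earlier quasi-polynomial learner even for deterministic automata with two one-way heads.

The length bound is what makes the result widely applicable. A work tape of $s$ bits can be absorbed into the states of a cover automaton, and this adds only $O(s)$ to $\log n$. Thus a nondeterministic machine with a stack is learnable in quasi-polynomial time whenever its work space, number of heads and number of head reversals are polylogarithmic in $l$. Unlike $L^l$, the algorithm is approximate and returns a program. Its exponent is also too large for practical use.

The proof has two parts. First, we divide the input into a few intervals and show that every accepting computation has two intervals that exchange little information once the others are fixed. Second, we use this to predict the value of a word from words in which one interval has been overwritten by a stored sample, and we repeat until every position has been overwritten. The two intervals depend on the unknown computation, and the rest of the word is only seen at prediction time. The main difficulty is to keep the loss of accuracy at each repetition down to a fixed factor. Taking a square root of the error each time would give no useful bound.

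The search for two intervals that are never compared comes from the head hierarchy theorems of Yao and Rivest [8] and Chrobak and Li [9]. The bound on stack switches is that of Qadeer and Rehof [10]. The prediction step combines cut decompositions [11], the algorithm of Alon and Naor [12], sampling of the cut norm [13] and gradient boosting [14], with unequal penalties for the two kinds of error as in reliable learning [15]. Building a predictor from predictors for smaller instances goes back at least to [16]. Related query learners for the uniform distribution treat DNF formulas [17,18] and functions approximated by ordered branching programs [19]; the queries in [18] are also non-adaptive. Lower-bound arguments are turned into learners in [20,21].

Section 2 defines the automata and Section 3 supplies a tool for matrices. Section 4 presents the algorithm. Section 5 proves the structural property on which it rests, Section 6 proves its correctness, and Section 7 deals with complexity. Section 8 concludes.

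## 2. Preliminaries

For a finite alphabet $A$, let $A^t$ be the set of words of length $t$ and $A[l]$ the set of words of length at most $l$. We assume $l\ge 2$. For a set of positions $P\subseteq\{1,\dots,t\}$, a *filling* of $P$ is an element of $A^P$. A *product distribution* on $A^t$ is one under which the letters are independent. They need not be identically distributed. We put $\operatorname{sgn}(0)=1$.

### 2.1. Multi-head automata

A *$k$-head automaton* has a finite set of states, including an initial state and some final states. It also has finitely many stacks and $k$ read-only heads. An input of length $t$ occupies cells $1,\dots,t$, with end markers in cells $0$ and $t+1$. Initially all heads are on cell $0$ and all stacks are empty.

The state and the $k$ scanned symbols determine a finite set of available moves. A move sets a new state, shifts each head by at most one cell within the tape, and performs at most one stack operation. The operation either pushes a specified symbol or pops a specified symbol, which must then be on top. A computation is *accepting* if it ends in a final state with all stacks empty. Tests of the top symbol and of emptiness can be simulated using a pop, a push and a bottom marker.

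The automaton has *size at most $n$* if it has at most $n$ states and at most $n$ stacks. The stack alphabets will play no role.

A *switch* is a stack operation on a different stack from the preceding stack operation. For $c\ge1$, a computation is *$c$-bounded* if

- each boundary between adjacent cells is crossed at most $c$ times in total by the heads, and
- there are fewer than $c$ switches.

The length of the computation and the heights of the stacks are unrestricted. With one stack and $k$ heads that make $r$ reversals in total, every computation is $(k+r)$-bounded.

### 2.2. Multi-head cover automata

**Definition 2.1.** Let $U\subseteq A[l]$. An *$(n,k,c)$-cover automaton* of $U$ w.r.t. $l$ is a $k$-head automaton of size at most $n$ that accepts no word of $A[l]\setminus U$ and has a $c$-bounded accepting computation on every word of $U$.

**Example 2.1.** Let $l=2h$, and let $U_h$ consist of the words $uv$ with $u,v\in\{0,1\}^h$ and $\sum_i u_iv_i$ odd. A deterministic automaton with two one-way heads, no stack and $O(h)$ states accepts $U_h$. Every DFCA of $U_h$ has at least $2^h$ states, since any two values of $u$ are distinguished by some $v$.

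Context-free grammars for $U_h$ are also exponentially large. A grammar of size $g$ in Chomsky normal form expresses $U_h$ as a union of at most $2hg$ products [22, Proposition 7]. Each product combines a set of fillings of an interval, of length between $2h/3$ and $4h/3$, with a set of fillings of its complement. Such an interval separates at least $2h/3$ of the pairs $(i,h+i)$. By Lindsey's lemma, each product contains at most a fraction $2^{-2h/3}$ of all words of length $l$, whereas $U_h$ contains at least a quarter.

## 3. Finding correlated signs in a matrix

Let $X$ and $Y$ be finite probability spaces, and let $x\in X$ and $y\in Y$ be independent. For $M:X\times Y\to\mathbb R$, put

$$\|M\|=\max_{u,v}\ \mathbf E_{x,y}\,u(x)M(x,y)v(y),\qquad \|M\|_1=\mathbf E_{x,y}|M(x,y)|,$$

where $u$ and $v$ range over functions with values in $[-1,1]$. For an explicitly given matrix, both distributions are uniform.

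**Theorem 3.1** (Alon and Naor [12])**.** *There are a constant $0<\rho\le1$ and a deterministic polynomial-time algorithm that, given a rational matrix $K$, finds vectors $u,v$ with entries $\pm1$ such that $\mathbf E_{x,y}\,u(x)K(x,y)v(y)\ge\rho\|K\|$.*

We need a version for large matrices of which only a few rows and columns can be read, and only with errors.

**Lemma 3.1.** *Let $|M|\le1$ and write $(Mv)(x)=\mathbf E_yM(x,y)v(y)$. For independent samples $x_1,\dots,x_m$ from $X$,*

$$\mathbf E\ \sup_{v:Y\to[-1,1]}\Bigl(\frac1m\sum_{p}|(Mv)(x_p)|-\mathbf E_x|(Mv)(x)|\Bigr)\le\frac2{\sqrt m}.$$

**Proof.** Let $\xi_1,\dots,\xi_m$ be independent uniform signs. By symmetrization, the left side is at most $2\,\mathbf E\sup_v\frac1m\sum_p\xi_p|(Mv)(x_p)|$. The contraction inequality says that applying a $1$-Lipschitz function to each term does not increase such an expected supremum (see [23, Lemmas 26.2 and 26.9] for both facts). Hence the left side is at most

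$$2\,\mathbf E\sup_v\frac1m\sum_p\xi_p(Mv)(x_p)=2\,\mathbf E\,\mathbf E_y\Bigl|\frac1m\sum_p\xi_pM(x_p,y)\Bigr|.$$

By the Cauchy–Schwarz inequality, this is at most $2/\sqrt m$. □

The procedure $\mathrm{Signs}(M_1,M_2)$ takes two matrices on $X\times Y$. It uses independent samples $x_1,\dots,x_m,x'_1,\dots,x'_m$ from $X$ and $y_1,\dots,y_m$ from $Y$.

1. Apply Theorem 3.1 to $K=(M_1(x_p,y_q))_{p,q}$. Let $a_1,\dots,a_m$ be the signs obtained for the columns.
2. Define $u(x)=\operatorname{sgn}\sum_q a_qM_1(x,y_q)$.
3. Define $v(y)=\operatorname{sgn}\sum_p u(x'_p)M_2(x'_p,y)$, and return $(u,v)$.

Thus $M_1$ is read only in sampled columns and $M_2$ only in sampled rows.

**Lemma 3.2.** *Let $M,M_1,M_2$ have rational entries in $[-1,1]$, and put $\delta_i=\|M-M_i\|_1$. In expectation over the samples,*

$$\mathbf E_{x,y}\,u(x)M(x,y)v(y)\ \ge\ \rho\|M\|-2\delta_1-2\delta_2-6/\sqrt m.$$

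**Proof.** Evaluating the optimal functions for $M_1$ on the samples gives $\mathbf E\|K\|\ge\|M_1\|\ge\|M\|-\delta_1$. By step 1,

$$\frac1m\sum_p\Bigl|\frac1m\sum_qa_qM_1(x_p,y_q)\Bigr|\ge\rho\|K\|.$$

Let $V=\mathbf E_x\bigl|\frac1m\sum_qa_qM_1(x,y_q)\bigr|$. Fix the sampled columns and apply Lemma 3.1 to the matrix they form. This gives $\mathbf EV\ge\rho\|M\|-\delta_1-2/\sqrt m$.

By the definition of $u$, we have $V\le\frac1m\sum_q|\mathbf E_x\,u(x)M_1(x,y_q)|$. Apply Lemma 3.1 with rows and columns exchanged. The supremum in that lemma allows $u$ to depend on the samples, so

$$\mathbf E\,\mathbf E_y\bigl|\mathbf E_x\,u(x)M_1(x,y)\bigr|\ge\rho\|M\|-\delta_1-4/\sqrt m.$$

Replacing $M_1$ by $M_2$ loses at most $\delta_1+\delta_2$.

Put $g(y)=\mathbf E_x\,u(x)M_2(x,y)$ and $\hat g(y)=\frac1m\sum_pu(x'_p)M_2(x'_p,y)$. The samples $x'_p$ are independent of $u$, so $\mathbf E|g(y)-\hat g(y)|\le1/\sqrt m$. Since $v=\operatorname{sgn}\hat g$, we have $vg\ge|g|-2|g-\hat g|$. Finally, replacing $M_2$ by $M$ loses at most $\delta_2$. Adding the losses proves the lemma. □

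## 4. The $L^{l,k}$ algorithm for learning multi-head cover automata

The learner knows $A,l,n,k,c$ and treats each length separately. Fix $t\le l$. Let $f:A^t\to\{0,1\}$ be the characteristic function of $U\cap A^t$. Let $\mu$ be a product distribution on $A^t$ from which the learner can draw samples. The *error* of a function $H$ is $\mu(H\ne f)$.

The algorithm uses only the following property of $f$, which is established in Section 5.

**Definition 4.1.** Let $I$ and $J$ be disjoint sets of positions. A set $R\subseteq A^t$ is *split by $(I,J)$* if $R=R'\cap R''$, where membership in $R'$ does not depend on the letters in $J$ and membership in $R''$ does not depend on the letters in $I$.

For $b\ge2$, the function $f$ is *$(b,N)$-splittable* if, for every partition of $\{1,\dots,t\}$ into non-empty intervals $I_1,\dots,I_b$, the set $f^{-1}(1)$ is a union of at most $N$ sets, each split by some pair $(I_i,I_j)$ with $i<j$.

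Different sets in the union may use different pairs.

### 4.1. The observation table

**Definition 4.2.** Let $P$ be a set of positions. A *$P$-predictor with table $S\subseteq A^P$* is a deterministic procedure that, on input $w\in A^t$, returns a bit. It may ask membership queries, but only about words that agree with $w$ outside $P$ and whose filling of $P$ belongs to $S$.

When $P=\{1,\dots,t\}$, all queries lie in $S$, whatever the input. The answers can then be collected in advance, and they form the *observation table*. Together with this table, the predictor is a hypothesis that needs no teacher.

Our predictors are constructed at random. Once the random choices are stored, a predictor computes a fixed function on $A^t$, and we identify it with that function.

### 4.2. Extending a predictor

Let $P$ be partitioned into $P_1,\dots,P_b$. Suppose we have a $(P\setminus P_j)$-predictor $G_j$ for each $j$, and a $P$-predictor $H$. The next procedure looks for words of $U$ that $H$ rejects.

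Fix $i<j$ and write a word as $(x,y,z)$, where $x$ fills $P_i$, $y$ fills $P_j$ and $z$ fills all other positions. These three parts are independent under $\mu$. Put $\operatorname{cl}(a)=\min(1,\max(0,a))$. For a weight $0<\theta\le1$, a function $g:A^t\to\{0,1\}$ and a score $F:A^t\to\mathbb Q$, define the *residual*

$$e_g[F]=\theta\,g\,(1-H)\operatorname{cl}(1-F)-(1-g)\operatorname{cl}(F).$$

Its values lie in $[-1,1]$. Since $\operatorname{cl}(F)+\operatorname{cl}(1-F)=1$, we also have

$$|e_g[F]-e_f[F]|\le|g-f|.\tag{1}$$

For rational $\theta$ and rational $0<\eta\le\alpha\le1$, the procedure $\mathrm{Extend}(H,i,j,\theta,\alpha,\eta)$ is as follows.

1. Set $m=\lceil36/\eta^2\rceil$, $T=\lceil\alpha/\eta^2\rceil$ and $F_0=0$.
2. For $s=0,\dots,T-1$, draw fresh samples for Signs from the marginals of $\mu$ on $P_i$ and $P_j$. Using the same samples for every $z$, define
$$(u_z,v_z)=\mathrm{Signs}\bigl(e_{G_j}[F_s](\cdot,\cdot,z),\ e_{G_i}[F_s](\cdot,\cdot,z)\bigr),$$
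$$F_{s+1}(x,y,z)=F_s(x,y,z)+\eta\,u_z(x)v_z(y).$$
3. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Return the function $\pi$ that equals $1$ exactly where $F_\tau\ge1/2$.

Only the samples and $\tau$ are generated at construction time. The rest is computed when $\pi$ is evaluated, for the single value of $z$ concerned. Section 7.1 gives the details.

### 4.3. The algorithm

Let $\varepsilon,\delta\in(0,1)$, and let $B$ be the least integer with

$$B\ge\max\{504,\ 14/\rho,\ N,\ b,\ l,\ |A|,\ (l+1)/(\varepsilon\delta)\}.$$

The recursive procedure $\mathrm{Build}(P,d)$ is as follows.

1. If $|P|<b$, return the predictor with table $A^P$ that queries its input.
2. Partition $\{1,\dots,t\}$ into intervals $I_1,\dots,I_b$ so that each $P_j=P\cap I_j$ has at least $\lfloor|P|/b\rfloor$ elements.
3. For each $j$, set $G_j=\mathrm{Build}(P\setminus P_j,d+1)$.
4. Set $\alpha=B^{-7d-5}$, $\eta=B^{-7d-8}$ and $H_0=0$.
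5. For $r=1,\dots,7d+2$, set $\theta_r=\alpha B^{r-1}$ and
$$H_r=H_{r-1}\vee\bigvee_{i<j}\mathrm{Extend}(H_{r-1},i,j,\theta_r,\alpha,\eta).$$
6. Return $H_{7d+2}$.

The algorithm $L^{l,k}$ uses the values

$$b=20ck^2+1,\qquad N=\bigl(4n^2(l+2)^k\bigr)^{5cb}.\tag{2}$$

For each $t\le l$, it runs $\mathrm{Build}(\{1,\dots,t\},0)$ and fills in the observation table. It returns these predictors with their tables.

The increasing weights in step 5 control the loss of accuracy. As fewer words of $U$ remain rejected, each of them can be given more weight without admitting more words from outside $U$.

## 5. Splitting the language of a cover automaton

Fix an $(n,k,c)$-cover automaton of $U$, a length $t\le l$ and a partition into intervals $I_1,\dots,I_b$. We attach cell $0$ to the first interval and cell $t+1$ to the last.

A *surface configuration* $\sigma$ consists of a state and the $k$ head positions. Let $Z(\sigma)$ be the union of the at most $k$ intervals that contain a head. A *$(\sigma,\sigma')$-run* is a sequence of moves leading from $\sigma$ to $\sigma'$ in which every move starts with all heads in $Z(\sigma)$.

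**Lemma 5.1.** *A $c$-bounded accepting computation can be cut into $g\le5cb$ segments, with surface configurations $\sigma_0,\dots,\sigma_g$ at the cuts, so that segment $p$ is a $(\sigma_{p-1},\sigma_p)$-run. Each segment can be given a type, which is either level, rising on some stack, or falling on some stack, so that the following hold.*

1. *For each stack, its rising and falling segments form a well-matched sequence of opening and closing brackets.*
2. *A level segment can be executed from empty stacks and then ends with empty stacks.*
3. *For each matched pair there is a stack word $\gamma$ with this property. The rising segment can be executed from empty stacks, and ends with $\gamma$ on its stack and the other stacks empty. The falling segment can be executed from those contents, and ends with empty stacks.*

**Proof.** Cut the computation after every move that takes a head into another interval, and before every switch. There are at most $c(b-1)+(c-1)$ cuts, and so at most $cb$ non-empty parts, which we call *epochs*. An epoch uses at most one stack. Each head is in the same interval at the start of all moves of an epoch.

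Match each push with the pop that removes the pushed symbol. Call a stack operation *long* if its partner lies in another epoch, and say that those two epochs form a *link*. Arrange the epochs that use a given stack in order on a line. Their links do not cross, by the last-in first-out rule. They therefore form an outerplanar graph, which has at most twice as many edges as vertices. In total there are at most $2cb$ links.

Within an epoch, all long pops precede all long pushes. Otherwise a long pop would remove a symbol lying below one that is still on the stack. The partners of successive long pops occur in reverse order of time, and so do the partners of successive long pushes. Hence the operations of any one link are consecutive among the long operations of the epoch.

Cut each epoch immediately after the last operation of each of its links, except its last link. An epoch without links remains one segment, which we call level. Each link yields one rising segment containing its pushes and one falling segment containing its pops. This gives at most $cb+4cb$ segments.

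A push and pop matched within one epoch enclose no long operation, so the new cuts do not separate them. Thus every operation in a segment is matched inside that segment, apart from the operations of its link. This proves 2 and 3. Statement 1 follows from the last-in first-out rule. □

The *skeleton* $\Sigma$ of the computation is the list of the types and of $\sigma_1,\dots,\sigma_g$. The types determine which segments are matched. A *piece* of $\Sigma$ is a level segment or a matched pair.

A word $w\in A^t$ *realizes* a piece if there are runs on $w$, with the prescribed surface configurations at their ends, that satisfy statement 2 or 3 of Lemma 5.1, as appropriate. The word $\gamma$ may depend on $w$. Let $R(\Sigma)$ be the set of words that realize every piece of $\Sigma$.

**Lemma 5.2.** *The set $U\cap A^t$ is the union of the sets $R(\Sigma)$, taken over the skeletons of $c$-bounded accepting computations on words of length $t$.*

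**Proof.** A word of $U\cap A^t$ has such a computation, and it realizes the pieces of the resulting skeleton.

Conversely, let $w\in R(\Sigma)$, and concatenate the realizing runs in the order given by $\Sigma$. Their surface configurations agree at the junctions. A run remains executable when further symbols lie beneath the stack contents it uses. Since the brackets of each stack are well matched, each falling run finds on top of its stack the word left by its rising partner.

The result is a computation from the initial configuration to a final state with empty stacks. So $w$ is accepted, and $w\in U$ because $t\le l$. Definition 2.1 does not require this new computation to be $c$-bounded. □

**Theorem 5.1.** *If $U$ has an $(n,k,c)$-cover automaton w.r.t. $l$, then for every $t\le l$ the function $f$ is $(b,N)$-splittable, with $b$ and $N$ as in (2).*

**Proof.** There are at most $2n+1$ types and at most $n(l+2)^k$ surface configurations. A skeleton has at most $5cb$ entries, so there are at most $(3n^2(l+2)^k+1)^{5cb}\le N$ skeletons.

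Fix a skeleton $\Sigma$. Whether a word realizes a piece depends only on its letters in at most $2k$ intervals, which are determined by $\Sigma$. The number of pairs of intervals that occur together in some piece is therefore at most

$$5cb\binom{2k}{2}<10cbk^2=\binom b2.$$

Choose $i<j$ such that no piece involves both $I_i$ and $I_j$. Let $R'$ be the set of words realizing all pieces that do not involve $I_j$, and $R''$ the set of words realizing the remaining pieces. Then $R(\Sigma)=R'\cap R''$ is split by $(I_i,I_j)$. Lemma 5.2 completes the proof. □

## 6. Correctness of the $L^{l,k}$ algorithm

In this section $f$ is any $(b,N)$-splittable function. The symbol $\mathbf E$ without a subscript denotes expectation over the random choices of the algorithm.

**Lemma 6.1.** *Suppose that $H,G_i,G_j$ are constructed before the call to Extend, and that*

$$\mathbf E\,\mu(G_i\ne f)\le\eta,\qquad \mathbf E\,\mu(G_j\ne f)\le\eta,\qquad \theta\,\mathbf E\,\mu(f=1,\,H=0)\le\alpha.$$

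*Then $\pi=\mathrm{Extend}(H,i,j,\theta,\alpha,\eta)$ satisfies*

$$\mathbf E\,\mu(f=0,\,\pi=1)\le56\alpha.\tag{3}$$

*Moreover, for every fixed set $R\subseteq f^{-1}(1)$ that is split by $(P_i,P_j)$,*

$$\mathbf E\,\mu\bigl(R\cap\{H=0,\,\pi=0\}\bigr)\le\frac{14\eta}{\rho\theta}.\tag{4}$$

**Proof.** Let $\varphi(a)=\int_0^a\operatorname{cl}(a')\,da'$. This function is non-negative and non-decreasing, and its derivative is $1$-Lipschitz. Also $\varphi(0)=0$, $\varphi(1/2)=1/8$ and $\varphi(1)=1/2$. Define

$$\Phi_s=\mathbf E\,\mathbf E_{w\sim\mu}\bigl[(1-f)\,\varphi(F_s)+\theta f(1-H)\,\varphi(1-F_s)\bigr],$$

$$\kappa_s=\mathbf E\,\mathbf E_z\,\bigl\|e_f[F_s](\cdot,\cdot,z)\bigr\|.$$

Then $\Phi_s\ge0$ and $\Phi_0\le\alpha/2$.

At each word, the derivative of the bracketed expression with respect to $F_s$ is $-e_f[F_s]$, and this derivative is $1$-Lipschitz. Since $|F_{s+1}-F_s|=\eta$,

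$$\Phi_{s+1}\le\Phi_s-\eta\,\mathbf E\,\mathbf E_{x,y,z}\bigl[u_z(x)\,e_f[F_s](x,y,z)\,v_z(y)\bigr]+\eta^2/2.$$

Condition on $z$ and on all choices made before round $s$. The samples of round $s$ are fresh, so Lemma 3.2 applies with $M=e_f[F_s](\cdot,\cdot,z)$. By (1), each of $\delta_1$ and $\delta_2$ has average at most $\eta$ when the conditioning is removed. Also $6/\sqrt m\le\eta$. The expectation in the last display is therefore at least $\rho\kappa_s-5\eta$, and

$$\Phi_{s+1}\le\Phi_s-\rho\eta\kappa_s+6\eta^2.\tag{5}$$

For $s\le T-1<\alpha/\eta^2$, inequality (5) gives $\Phi_s\le\alpha/2+6\alpha\le7\alpha$. On a word with $f=0$ and $F_s\ge1/2$, the bracketed expression is at least $1/8$. Averaging over $\tau$ proves (3).

Summing (5) over $s<T$ and using $\alpha\le\eta^2T$ gives

$$\frac1T\sum_{s<T}\kappa_s\le\frac{7\eta}{\rho}.\tag{6}$$

Now let $R$ be as in the statement. Its indicator has the form $\beta(x,z)\beta'(y,z)$, where $\beta$ and $\beta'$ take values in $\{0,1\}$. Hence $\mathbf E\,\mathbf E_w\bigl[1_R\,e_f[F_s]\bigr]\le\kappa_s$. On $R$ we have $f=1$, so the residual is non-negative there. It is at least $\theta/2$ at points of $R$ where $H=0$ and $F_s<1/2$. Thus

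$$\frac\theta2\,\mathbf E\,\mu\bigl(R\cap\{H=0,\,F_s<1/2\}\bigr)\le\kappa_s.$$

Averaging over $\tau$ and using (6) proves (4). □

**Lemma 6.2.** *Every call $\mathrm{Build}(P,d)$ made by the algorithm returns a function of expected error at most $B^{-7d-1}$.*

**Proof.** We use induction on $|P|$. If $|P|<b$, the error is zero. Otherwise each $G_j$ has expected error at most $B^{-7(d+1)-1}=\eta$. Note also that $\theta_r\le B^{-4}$ for $r\le7d+2$.

Put $p_r=\mathbf E\,\mu(f=1,H_r=0)$. We claim that $p_r\le B^{-r}$. This holds for $r=0$. If it holds for $r-1$, then $\theta_rp_{r-1}\le\alpha$, so Lemma 6.1 applies to every call to Extend in iteration $r$.

The intervals chosen in step 2 give a cover of $f^{-1}(1)$ by at most $N$ subsets. Each is split by some $(I_i,I_j)$, and hence by $(P_i,P_j)$. A word of such a subset that is rejected by $H_r$ is rejected both by $H_{r-1}$ and by the output of Extend for this pair. By (4),

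$$p_r\le\frac{14N\eta}{\rho\theta_r}=\frac{14}{\rho}\,N\,B^{-3}B^{-(r-1)}\le B^{-r}.$$

This proves the claim. In particular, $p_{7d+2}\le\frac12B^{-7d-1}$.

It remains to bound the wrongly accepted words. Each recursive call removes at least one position, so $d\le l$ and $7d+2\le9B$. Each iteration makes at most $B^2/2$ calls to Extend. By (3),

$$\mathbf E\,\mu(f=0,\,H_{7d+2}=1)\le9B\cdot\frac{B^2}2\cdot56\,B^{-7d-5}=252\,B^{-7d-2}\le\tfrac12B^{-7d-1}.$$

Adding the two bounds proves the lemma. □

**Theorem 6.1.** *With probability at least $1-\delta$, the hypothesis has error at most $\varepsilon$ at every length $t\le l$.*

**Proof.** By Lemma 6.2 with $d=0$, the expected error at each length is at most $1/B\le\varepsilon\delta/(l+1)$. Apply Markov's inequality and a union bound. □

## 7. Termination and complexity

### 7.1. Evaluating a predictor

**Lemma 7.1.** *The function returned by Extend can be evaluated at $(x,y,z)$ using $(mT)^{O(1)}$ calls to $H,G_i,G_j$. The further work is polynomial in $m$, $T$ and the encoding lengths of the input and the parameters. All calls have the same $z$. Every call to $G_j$ has a stored sample in $P_j$, and every call to $G_i$ has a stored sample in $P_i$.*

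**Proof.** Let $\hat X$ consist of $x$ and the $2mT$ sampled fillings of $P_i$. Let $\hat Y$ consist of $y$ and the $mT$ sampled fillings of $P_j$. On the grid $\hat X\times\hat Y\times\{z\}$, evaluate $H$ everywhere, $G_j$ in the sampled columns, and $G_i$ in the sampled rows.

Suppose $F_s$ is known on the grid. Then $e_{G_j}[F_s]$ is known in the sampled columns, so steps 1 and 2 of Signs give $u_z$ on $\hat X$. Likewise $e_{G_i}[F_s]$ is known in the sampled rows, so step 3 gives $v_z$ on $\hat Y$. This determines $F_{s+1}$ on the grid without further calls. All scores are integer multiples of $\eta$ of absolute value at most $T\eta$, so the arithmetic has polynomial cost. □

Put $D=\lceil2b\ln l\rceil$. We count drawing one sample from $\mu$ as one step.

**Lemma 7.2.** *Each call $\mathrm{Build}(P,d)$ returns a $P$-predictor. The final table has $B^{O(D^2)}$ entries. Constructing the final predictor and evaluating it each take time $B^{O(D^3)}$.*

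**Proof.** If $|P|\ge b$, then $\lfloor|P|/b\rfloor\ge|P|/(2b)$. At depth $d$ we therefore have $|P|\le l\exp(-d/(2b))$, so the recursion has depth at most $D$. Consequently $m,T\le B^{O(D)}$ in every call.

Suppose $G_j$ has table $S_j$. Let $W_j$ be the set of all fillings of $P_j$ sampled during step 5, so that $|W_j|\le B^{O(D)}$. By Lemma 7.1 and induction on $r$, each $H_r$ is a $P$-predictor with table $\bigcup_jW_j\times S_j$. Each level of recursion thus multiplies the table size by at most $B^{O(D)}$. In the base case the size is at most $|A|^b\le B^D$. The final table has $B^{O(D^2)}$ entries, and the samples and table can be generated within the same bound.

By Lemma 7.1, an evaluation of $H_r$ costs $B^{O(D)}$ operations and $B^{O(D)}$ evaluations of $H_{r-1}$ and of the $G_j$. There are $O(D)$ values of $r$. Each level of recursion therefore multiplies the evaluation time by at most $B^{O(D^2)}$, and there are at most $D$ levels. □

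### 7.2. The main result

**Theorem 7.1.** *Let $U\subseteq A[l]$ have an $(n,k,c)$-cover automaton w.r.t. $l$. For each $t\le l$, let $\mu_t$ be a product distribution on $A^t$. Given $A,l,n,k,c,\varepsilon,\delta$ and sample access to these distributions, $L^{l,k}$ asks*

$$\bigl(nl|A|/(\varepsilon\delta)\bigr)^{O(c^4k^7\log^2l)}$$

*non-adaptive membership queries, all in $A[l]$. With probability at least $1-\delta$, it returns a deterministic program whose error under every $\mu_t$ is at most $\varepsilon$. The program asks no queries. Both the learner and the program run in time*

$$\bigl(nl|A|/(\varepsilon\delta)\bigr)^{O(c^5k^9\log^3l)}.$$

**Proof.** Correctness follows from Theorems 5.1 and 6.1. By (2), we have $D=O(ck^2\log l)$ and $\log B=O\bigl(c^2k^3\log(nl|A|/(\varepsilon\delta))\bigr)$. Substituting these in Lemma 7.2 gives the bounds. □

**Corollary 7.1.** *Let $|A|$, $1/\varepsilon$ and $1/\delta$ be polynomial in $l$. Under product distributions, the following languages are learnable on $A[l]$, in the sense of Theorem 7.1, in time $2^{(\log l)^{O(1)}}$:*

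1. *languages of nondeterministic machines with one stack, $2^{(\log l)^{O(1)}}$ configurations of control and work memory, and polylogarithmically many input heads and input-head reversals;*
2. *intersections of polylogarithmically many context-free languages with grammars of size polynomial in $l$;*
3. *languages of one-way multi-stack automata of polynomial size that accept with polylogarithmically many switches.*

**Proof.** For 1, take the configurations of control and work memory as states. For 2, run a pushdown automaton for each grammar in turn, using a fresh one-way head each time and the same stack throughout. Case 3 is immediate. □

### 7.3. Finite-state sources

Test inputs are often generated by a Markov model of usage. We represent such a source by a known deterministic transducer $\psi$ with $q$ states. It reads a uniformly random word over an alphabet $C$ and outputs one letter of $A$ for each letter read.

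**Corollary 7.2.** *Theorem 7.1 also holds for the output distributions of a known source of this kind, with $nl|A|$ replaced by $nql|A||C|$.*

**Proof.** We first check that $f\circ\psi$ is $(b,Nq^b)$-splittable. Fix the intervals, a split set $R$ from the cover of $f^{-1}(1)$, and the states of $\psi$ at the $b-1$ interval boundaries. With these states prescribed, the output on an interval depends only on the input on that interval. So does the condition that the interval leads to the next prescribed state. The inputs that have these boundary states and whose output lies in $R$ therefore form a set split by the same pair as $R$.

Apply Build to $f\circ\psi$ under the uniform distribution on $C^t$, with $Nq^b$ in place of $N$ and $\varepsilon/2$ in place of $\varepsilon$. Also store a uniform integer $\xi\in\{0,\dots,L-1\}$, where $L$ is the least power of two with $L\ge|C|^t$.

Given an output word $w$, dynamic programming computes the number $Z$ of its preimages and the preimage of lexicographic rank $\lfloor\xi Z/L\rfloor$, with ranks starting at $0$. Evaluate the predictor on that preimage; if $Z=0$, reject. Each preimage is selected with probability at most $1/Z+1/L\le2/Z$. The expected error is thus at most doubled, and the proofs of Theorems 6.1 and 7.1 apply. □

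### 7.4. Dependence on the number of crossings

The following assumption holds, for example, for the functions of Naor and Reingold [24] if the decisional Diffie–Hellman problem is subexponentially hard.

**Assumption 7.1.** There are a constant $0<\lambda<1$ and, for each $l$, a distribution on functions $\{0,1\}^l\to\{0,1\}$ with branching programs of size $l^{O(1)}$, such that no oracle algorithm running in time $2^{l^\lambda}$ distinguishes them from a uniformly random function with advantage $1/10$ for infinitely many $l$.

The usual argument from pseudorandomness, as in [5], then gives a lower bound.

**Proposition 7.1.** *Under Assumption 7.1 there are constants $a,\nu>0$ for which the following holds. Languages with deterministic, stack-free $(n,1,c)$-cover automata, where $n=c=l^a$, cannot be learned from membership queries under the uniform distribution, with $\varepsilon=\delta=1/10$, in time $2^{c^\nu}$. The time includes one evaluation of the hypothesis.*

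**Proof.** A two-way automaton can check that its input has length $l$ and then simulate a branching program. It stores the current node and its head position, and walks to each position tested. Its numbers of states and moves are at most $l^a$ for some constant $a$.

Put $\nu=\lambda/(2a)$, and suppose a learner as described exists. Run it with the given oracle, answering $0$ on words of other lengths. Then compare its hypothesis with the oracle at a fresh uniform word, declaring disagreement if the time bound is exceeded.

For a function from the family, the two agree with probability at least $0.81$. For a random function they agree with probability at most $1/2+o(1)$, since the fresh word has almost certainly not been queried. The test takes time less than $2^{l^\lambda}$ for large $l$, which contradicts the assumption. □

Under this assumption, therefore, the factor $c^5$ in the exponent of Theorem 7.1 cannot be replaced by $c^{o(1)}$.

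## 8. Conclusions

Under product distributions and known finite-state sources, bounded behavior can be learned approximately for machines far more succinct than deterministic cover automata. Nondeterminism, recursion and simultaneous access to several parts of the input are all compatible with quasi-polynomial time, provided the numbers of heads, crossings and stack switches are polylogarithmic. Under Assumption 7.1, the restriction on crossings cannot be removed.

We have not obtained polynomial running time, and the hypothesis is not a cover automaton that could be passed directly to a model checker. It remains to determine whether either improvement is possible for deterministic automata with two one-way heads.
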